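# How Robust Can the Expert Be? Limits of Adversarially Robust Imitation Learning with Discrete Actions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adversarially Robust Imitation Learning (ARIL) bounds the learner's loss under attack in terms of the rate $\epsilon_e$ at which the expert itself is fooled, and treats this rate as negligible. We ask how small it can be with finitely many actions and a white-box attacker who may move every state coordinate by $\rho$ at every step. Under sensory attack on a piecewise affine closed loop that mixes exponentially and is in general position, $\epsilon_e=O(\rho)$. To first order, no attacker then fools the expert more than $\mathrm e=2.718\ldots$ times as often as a greedy one. Under physical attack on an unstable linear plant that must be kept in a bounded set, the rate can only decay logarithmically. To leading order over long horizons, every deterministic memoryless learner errs on at least a fraction $\lambda/\log(1/\rho)$ of the steps, whatever the expert, where $\lambda$ is the top Lyapunov exponent. Every fixed safe polyhedral expert is fooled on at least a fraction $h/\log(1/\rho)$, where $h$ is the sum of the positive exponents. Examples attain all three constants. In one of them, the best deterministic learner is $d$ times more robust than its expert in dimension $d$, and ARIL's update never prefers it.

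**Keywords:** Imitation Learning, Adversarial Learning, Lower Bounds

## 1 Introduction

Imitation learning trains a policy to copy an expert, but neural policies can be misled by very small changes to their inputs [1, 2]. Wang, Zhuang, Wang and Zhao [3] address this with ARIL, which alternates between training an attacker and running DAgger [4] on the attacked states. They distinguish a *sensory* attack, which changes what the agent sees, from a *physical* attack, which changes the state itself. Their main theorem bounds the worst-case imitation loss by $\epsilon_{rl}+\epsilon_e$. The first term is the attacker's optimization error. The second measures how often the expert is fooled, and is assumed to be negligible.

The assumption looks reasonable. An expert with discrete actions can be fooled only within distance $\rho$ of a surface where its action switches, and such states typically have volume $O(\rho)$. A sequential attacker, however, also influences which states are visited. The experiments in [3] suggest that this matters: an attacker that plans does more damage than a one-step attacker, and physical attacks need a smaller radius than sensory ones.

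In this work, we quantify both effects for the imitation loss. Consider the scalar plant $s\mapsto4s+a$, stabilized by the expert $a=-\mathrm{round}(4s)$, with a uniform initial state and $\rho=10^{-6}$. The best sensory attack fools the expert once in 125,000 steps on average. A physical attack of the same radius fools it at least once in every 12 steps, and no other deterministic expert that keeps the state in $[-1,1]$ does better.

We make four contributions.

1. For sensory attacks on mixing, piecewise affine closed loops in general position, we prove that $\epsilon_e=O(\rho)$ and that planning gains at most a factor $\mathrm e$ over the greedy attack, up to $o(\rho)$ (Theorem 4.1).
2. For physical attacks on continuous plants that need feedback to stay safe, we prove a lower bound for every expert and every memoryless learner. On unstable linear plants it has order $\lambda/\log(1/\rho)$. With arbitrarily small process noise it also covers learners with memory (Theorem 4.2).
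3. For safe polyhedral experts on unstable linear plants, we raise the constant in the bound on $\epsilon_e$ from $\lambda$ to the entropy $h$ (Theorem 4.3).
4. We construct examples attaining $\mathrm e$, $\lambda$ and $h$. They also show that a zero-regret run of ARIL can miss the optimal deterministic robust loss by a factor equal to the state dimension (Section 5).

## 2 Related Work

**Adversarial Attack.** Huang *et al.* [2] applied the one-step attack FGSM [1] to policies. Zhang *et al.* [5] showed that the optimal observation attack solves an MDP, and Sun *et al.* [6] showed that common heuristic attacks can be suboptimal. Theorem 4.1 bounds the suboptimality of the greedy attack by a universal constant. For a fixed input distribution, isoperimetry makes adversarial examples unavoidable [7], but the resulting bounds shrink linearly with $\rho$.

**Robust Imitation Learning.** Al Makdah *et al.* [8] and Wu *et al.* [9] derive robustness guarantees from Lipschitz continuity of the policy, which a nonconstant deterministic policy with discrete actions lacks. The lower bounds of Simchowitz *et al.* [10] and Sriraman *et al.* [11] concern learning from limited data. Ours hold even when the plant and the expert are known. We know of no earlier sharp rate for $\epsilon_e$ or for the value of ARIL's game.

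**Control and Dynamics.** That a discrete decision about a continuous state cannot be perfectly robust is an old observation [12, 13]. Shinbrot *et al.* [14] used instability to steer trajectories with tiny perturbations in logarithmic time. Theorem 4.2 combines these two ideas, and rates of a similar form occur in event-triggered control [15]. The entropy $h$ is the constant of the data-rate theorem [16], whose volume argument we borrow. That argument counts distinct action sequences. Theorem 4.3 must instead place many errors on a single trajectory, which is a maximal hitting frequency problem in the sense of Jenkinson [17].

Lemma A.1 is a perturbation estimate in the spirit of Keller and Liverani [18]. The constant $\mathrm e$ is known from the height of random recursive trees [19] and from increasing trails in randomly ordered graphs [20]. We find that structure inside a fixed deterministic control loop.

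## 3 Preliminaries

States lie in $\mathbb R^d$ with the sup norm $|\cdot|$, and $Q=[-1,1]^d$. The action set $\mathcal A$ is finite and the horizon is $H$. The plant is a family of maps $F_a$, deterministic unless we say otherwise. The task is to stay in a safe set $X$ of diameter $R<\infty$. All sets and maps are Borel, and logarithms are natural.

### 3.1 The Two Attacks

At step $t$ the attacker, who knows the plant, the policies and the exact history, chooses $s_t'\in s_t+\rho Q$. A *memoryless* learner then draws $a_t\sim\pi_t(\cdot\mid s'_t)$. As in [3],

$$s_{t+1}=F_{a_t}(s_t)\quad\text{(sensory attack)},\qquad s_{t+1}=F_{a_t}(s'_t)\quad\text{(physical attack)}.$$

The expert $\pi^e$ is deterministic and memoryless, and may depend on $t$. Step $t$ is an *error* if $a_t\ne\pi^e_t(s_t)$ or $s_t\notin X$. For an attack $f$, define

$$\mathcal L(\pi,f)=\frac1H\,\mathbb E[\text{number of errors}],\qquad \mathcal L^*(\pi)=\sup_f\mathcal L(\pi,f).$$

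For policies that stay in $X$, this is ARIL's objective with zero-one loss. We charge for leaving $X$ because a learner could otherwise reduce its loss by escaping to a region where the expert's action is constant.

### 3.2 Robustness of the Expert

The expert is *safe* if, under every attack on it, its state stays in $X$ at all times. We set

$$\epsilon_e=\mathcal L^*(\pi^e).$$

In [3], $\epsilon_e$ bounds the expert's error rate on the states visited by an attacked policy from a class containing $\pi^e$. For a safe expert, any such bound valid for the whole class is at least our $\epsilon_e$.

## 4 Limits of Adversarially Robust Imitation Learning

Proofs are given in the appendices.

### 4.1 Sensory Attack on the Expert

In this subsection $X$ is a convex polytope. The expert is time-invariant, and constant on each cell of a partition of $\mathbb R^d$ into finitely many convex polyhedra with nonempty interior. Each $F_a$ is piecewise affine on $X$, with finitely many polyhedral pieces and invertible linear parts. For small $\rho$, the expert is safe under sensory attack from every initial state in $X$.

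Let $B_a$ be the set of $s\in X$ such that $\pi^e(s)\neq a$ but $\pi^e(s')=a$ for some $s'\in s+\rho Q$. The vulnerable set is $B=\bigcup_aB_a$. Whenever the state is in $B$, the *greedy attack* $f_{\rm gr}$ induces the first available wrong action in a fixed order. It exactly maximizes the one-step loss, which FGSM tries to do approximately.

Let $P$ be the operator that pushes densities forward along the unattacked closed loop. For $g$ supported on $X$, write $\|g\|=\int|g|+\mathrm{Var}(g)$, where $\mathrm{Var}$ is total variation on $\mathbb R^d$. We make two assumptions.

**(A1) Mixing.** The initial state has a bounded invariant density $\varphi$ with $\|\varphi\|<\infty$. There are $C$ and $\kappa<1$ such that $\|P^ng-\varphi\int g\|\le C\kappa^n\|g\|$ for all $g$ and $n$.

**(A2) General position.** There is an integer $J\ge1$ such that the following hold for every fixed $n$. For small $\rho$, no attacked trajectory visits $B$ more than $J$ times in $n$ consecutive steps. The set $B^{(n)}$ of states in $B$ from which some attacked trajectory returns to $B$ within $n$ steps has volume $o(\rho)$.

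The decay in (A1) is the usual spectral gap of mixing piecewise expanding maps; see [21]. Assumption (A2) excludes, for instance, switching surfaces that are mapped onto one another.

**Theorem 4.1.** *In this setting, assume (A1) and (A2), and let $p=\int_B\varphi$. As $\rho\to0$ we have $p=O(\rho)$ and, uniformly in $H$,*

$$\mathcal L(\pi^e,f_{\rm gr})=p+o(\rho),\qquad \epsilon_e\le \mathrm e\,p+o(\rho).$$

A sensory attacker can affect the trajectory only when it is already in $B$. Its options therefore form a tree that branches at rate about $p$, and the theorem bounds the best path in that tree. If $\varphi$ is bounded below near some piece of a switching surface, then $p=\Theta(\rho)$ and planning gains a factor of at most $\mathrm e+o(1)$.

### 4.2 Physical Attack on Any Learner

We say that the plant *needs feedback within $m$ steps* if, for every $s\in X$ and all actions $a_0,\dots,a_{m-1}$, one of the sets

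$$F_{a_{j-1}}\circ\cdots\circ F_{a_0}(s+\rho Q),\qquad 1\le j\le m,$$

is not contained in $X+\rho Q$.

**Theorem 4.2.** *Let the maps $F_a$ be continuous, and suppose the plant needs feedback within $m$ steps. Consider physical attacks, with any expert and any initial state.*

*(a) Every memoryless learner satisfies*

$$\mathcal L^*(\pi)\ge\frac12\Big(\frac1{m+1}-\frac1H\Big).\tag{1}$$

*For deterministic memoryless learners, including the expert, the factor $\frac12$ can be dropped.*

*(b) Suppose i.i.d. noise, with any density supported in $\rho Q$, is added to each transition. Then (1) also holds for learners that remember all their observations and actions.*

Consider a *linear plant* $F_a(s)=As+b_a$ whose spectral radius is $\mathrm e^\lambda>1$. Put $L=\log(R/\rho)$ and assume $L\geq1$. With $m=\lfloor L/\lambda\rfloor+1$, the $m$-th image of $s+\rho Q$ has diameter at least $2\rho\,\mathrm e^{\lambda m}>2R\ge R+2\rho$. Hence every deterministic memoryless learner has

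$$\mathcal L^*(\pi)\ge\frac{\lambda}{L+2\lambda}-\frac1H.\tag{2}$$

Over long horizons, a robust loss of $\epsilon$ thus requires an attack radius exponentially small in $1/\epsilon$, however the policy is trained.

### 4.3 Physical Attack on a Polyhedral Expert

Let $A$ have $k\geq1$ eigenvalues of modulus greater than one, counted with multiplicity, and let $h$ be the sum of the logarithms of their moduli. An expert is *$M$-polyhedral* if, at each time, its action depends only on the signs of $M\ge1$ affine functions of the state. Decision trees with affine splits, and ReLU networks followed by an argmax, are polyhedral for some finite $M$.

**Theorem 4.3.** *Let an $M$-polyhedral expert on such a linear plant be safe under physical attack from a given initial state, and let $L\ge1$. There is a constant $C_A$, depending only on $A$, such that*

$$\epsilon_e\ge\frac{h}{L+k\log\big(M(L+\log M)\big)+C_A}-\frac{k+1}{H}.$$

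For a fixed expert, letting $H\to\infty$ and then $\rho\to0$ gives $\epsilon_e\ge(1-o(1))\,h/\log(1/\rho)$.

The attacker maintains a convex set of states that it could have reached. The logarithm of the volume of this set grows by $h$ per step. We show that shrinking it to a convex set on which one more error occurs costs little more than $L$.

## 5 Examples

### 5.1 Sharpness under Sensory Attack

**Environment Setting.** The plant is $s\mapsto\Lambda s+a\bmod q$, with integers $\Lambda$, $q$ and $a$. The fractional part of the state does not depend on the actions, so an attack can only move the state among $q$ parallel trajectories. We design the expert so that each error moves it between a nearly uniform random pair of them. Appendix D gives the construction.

**Theorem 5.1.** *For every $\delta>0$ there is a one-dimensional system satisfying all the hypotheses of Theorem 4.1, with $p=\Theta(\rho)$, such that*

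$$\liminf_{H\to\infty}\epsilon_e\ge(\mathrm e-\delta)\,p$$

*along a sequence of radii $\rho\to0$.*

The attack achieving this bound passes up some chances to fool the expert, in order to reach trajectories that offer more of them.

### 5.2 Sharpness under Physical Attack

**Environment Setting.** Let $F_a(s)=4s+a$, $X=Q$ and $\mathcal A=(\frac13\mathbb Z\cap[-6,6])^d$. Then $\lambda=\log4$ and $h=d\log4$. The expert plays $-\mathrm{round}(4s)$ in each coordinate, clipped to $[-5,5]$. It is $10d$-polyhedral, and its switching points are odd multiples of $1/8$. Let $\rho\le1/64$ and $\ell=\lfloor\log_4\frac1{16\rho}\rfloor$.

**Theorem 5.2.** *The expert is safe from every $s_1\in X$, and the following hold.*

*(a) Under physical attack, $\epsilon_e\le d\,(1/\ell+1/H)$.*

*(b) Under physical attack, some deterministic memoryless learner $\hat\pi$ has $\mathcal L^*(\hat\pi)\le1/\ell+1/H$. For $d=1$, a randomized memoryless learner achieves half of this bound.*

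*(c) For all $t,s,s'$, if $\hat\pi_t(s')=\pi^e(s)$ then $\pi^e(s')=\pi^e(s)$.*

*(d) Let $s_1$ be uniform on $[-\frac12,\frac12)^d$. Under sensory attack, $\epsilon_e=1-(1-8\rho)^d$. The expert has the same loss under the one-step physical attack that moves each coordinate by $\rho$ across a switching point whenever one is in reach.*

**Results.** Together with (1), (2) and Theorem 4.3, this gives Table 1. It also shows that the factor $\frac12$ in Theorem 4.2(a) is asymptotically sharp.

Table 1: Leading-order losses in the example, as $H\to\infty$ and then $\rho\to0$.

| Policy | Attack | Loss |
|---|---|---|
| Expert | optimal sensory | $8d\rho$ |
| Expert | one-step physical, as in (d) | $8d\rho$ |
| Expert | optimal physical | $d\log4/\log(1/\rho)$ |
| Best deterministic memoryless learner | optimal physical | $\log4/\log(1/\rho)$ |

The learner $\hat\pi$ deviates on purpose, at most once in $\ell$ steps. One deviation spoils the attacker's preparations in all $d$ coordinates at once. This makes it asymptotically $d$ times more robust than the expert, although no fixed safe polyhedral expert has a better leading constant than this one.

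ARIL's update cannot see the benefit. By (c), the expert has at most the loss of $\hat\pi$ on every labelled dataset. With the policy class $\{\pi^e,\hat\pi\}$ and an exactly optimal attacker, returning $\pi^e$ in every round is therefore a valid zero-regret run. So the $\epsilon_e$ in ARIL's guarantee can be improved by a factor $d$ on this plant, and deterministic memoryless learners can go no further.

Finally, $\hat\pi$ can itself serve as an expert, with $M=O(d/\rho)$ on the states that occur. The proof of (b) gives $\epsilon_e\le1/\ell+1/H$ for it, so some dependence on $M$ in Theorem 4.3 is necessary.

## 6 Conclusion

With discrete actions, whether the expert's fooling rate is negligible depends on the type of attack. Under sensory attack on a mixing loop in general position, it is $O(\rho)$, and planning is worth at most a factor $\mathrm e$ to first order. Under physical attack on an unstable linear plant, it is at least of order $1/\log(1/\rho)$, with constants set by the plant's instability.

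These results concern the zero-one imitation loss and attacks on all coordinates. They do not cover reward, or the continuous actions and position-only attacks used in the experiments of [3]. The factor $\mathrm e$ is proved for attacks on the expert, that is, on a perfect imitator. We have shown that $\lambda$ and $h$ are attained in every dimension, but we do not know whether they are attained for every matrix $A$.

## A Proof of Theorem 4.1

Here $C$ denotes constants that depend on the system but not on $\rho$, $t$ or $n$.

**Basic estimates.** The trace of $|g|$ on a hyperplane has integral at most $\mathrm{Var}(g)$. Hence multiplication by the indicator of a half-space is uniformly bounded in $\|\cdot\|$, and $|g|$ has integral at most $w\|g\|$ over a slab of width $w$. Fixed invertible affine changes of variables are also bounded in $\|\cdot\|$.

Adding $\rho Q$ to a cell gives a polyhedron whose number of facets does not depend on $\rho$. So, up to null sets, the $B_a$ are unions of cells of an arrangement of boundedly many hyperplanes. Also, $B$ lies within $\rho$ of the expert's facet hyperplanes. Therefore

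$$\int_B|g|\le C\rho\|g\|,\tag{3}$$

which gives $p=O(\rho)$. A point lying in two sets $B_a$ is within $\rho$ of two distinct facet hyperplanes. Such points have volume $O(\rho^2)$, so

$$\sum_a\int_{B_a}\varphi=p+O(\rho^2).\tag{4}$$

**Two perturbations of $P$.** Let $P_a$ push densities forward along $F_a$, and let $B'_a\subseteq B_a$ be the set where the greedy attack induces $a$. Let $D$ be either of the operators

$$D_{\rm gr}=\sum_aP_a\mathbf 1_{B'_a}-P\mathbf 1_B,\qquad D_{\rm all}=\mathrm e\sum_aP_a\mathbf 1_{B_a}.$$

In both cases $D=D\mathbf 1_B$, and $D$ moves mass only along transitions that some attack can produce. By the estimates above, $\|Dg\|\le C\|g\|$ and $\int|Dg|\le C\int_B|g|$.

Put $g_t=(P+D)^{t-1}\varphi$ and $Z_t=\int g_t$. For $D_{\rm gr}$, the function $g_t$ is the density of $s_t$ under the greedy attack, and $Z_t=1$. For $D_{\rm all}$, expanding the power gives

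$$Z_{H+1}=\mathbb E_{s_1}\sum_{\omega}\mathrm e^{N(\omega)},\tag{5}$$

where $\omega$ ranges over the action sequences of length $H$ that an attack can produce from $s_1$, and $N(\omega)$ counts their errors. In both cases $Z_t$ is nondecreasing.

**Lemma A.1.** *For either operator, $\int_B|g_t-Z_t\varphi|\le o(\rho)\,Z_t$ uniformly in $t$.*

*Proof.* Set $g_u=0$ and $Z_u=1$ for $u\le0$. For $t\ge1$ we have $g_t=\varphi+\sum_{i\ge1}P^{i-1}Dg_{t-i}$. Fix $n$, and let

$$y_t=\varphi+\sum_{i>n}P^{i-1}Dg_{t-i}\quad(t\geq1),\qquad y_t=0\quad(t\le0).$$

Then $g_t=y_t+\sum_{i=1}^nP^{i-1}Dg_{t-i}$. Substitute this identity into itself repeatedly. After multiplication by $\mathbf 1_B$, a term with $J$ factors $D$ is carried by trajectories that visit $B$ at least $J+1$ times in $Jn+1$ steps. It vanishes for small $\rho$ by (A2). Thus

$$\mathbf 1_Bg_t=\mathbf 1_By_t+\sum_{j=1}^{J-1}\ \sum_{1\le i_1,\dots,i_j\le n}\mathbf 1_BP^{i_1-1}D\cdots P^{i_j-1}D\,y_{t-i_1-\dots-i_j}.\tag{6}$$

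The powers of $P$ are uniformly bounded by (A1). With $Y_t=\max_{u\le t}\|y_u\|$, it follows that $\|\mathbf 1_Bg_t\|\le Cn^JY_t$.

Since $\int Dg_u=Z_{u+1}-Z_u$, applying (A1) to each term of $y_t$ gives, for $t\geq1$,

$$y_t=Z_{t-n}\varphi+z_t,\qquad\|z_t\|\le C\kappa^nn^JY_{t-1}.$$

Take $n$ so large that the coefficient of $Y_{t-1}$ is at most $\frac12$. Induction gives $Y_t\le2\|\varphi\|Z_t$, and hence $\|z_t\|\le C\kappa^nn^JZ_t$.

A term of the double sum in (6) involves only the values of $y_u$ on $B^{(n)}$. By (3) and the boundedness of $\varphi$, its $L^1$ norm is at most

$$C\int_{B^{(n)}}|y_u|\le C\big(\mathrm{vol}\,B^{(n)}+\rho\kappa^nn^J\big)Z_t.$$

There are at most $Jn^J$ such terms. Again by (3), $Z_t-Z_{t-n}\le Cn^{J+1}\rho Z_t$. Collecting these bounds,

$$\frac1{\rho Z_t}\int_B|g_t-Z_t\varphi|\le C\Big(n^{2J}\kappa^n+n^J\,\frac{\mathrm{vol}\,B^{(n)}}\rho+n^{J+1}\rho\Big).$$

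Let $\rho\to0$ and then $n\to\infty$. □

For $D_{\rm gr}$, the lemma says that each step is an error with probability $p+o(\rho)$. For $D_{\rm all}$, the lemma and (4) give

$$Z_{t+1}-Z_t=\mathrm e\sum_a\int_{B_a}g_t\le(\mathrm ep+o(\rho))Z_t.$$

By Jensen's inequality and (5),

$$H\epsilon_e\le\mathbb E\max_\omega N(\omega)\le\log Z_{H+1}\le H(\mathrm ep+o(\rho)).\qquad\square$$

## B Proof of Theorem 4.2

The horizon contains $\lfloor H/(m+1)\rfloor$ disjoint windows of $m+1$ steps. Consider a window starting at time $t$ in state $s$. It suffices to force an error in it with conditional probability at least $\frac12$, and with probability one for a deterministic learner in (a).

If $s\notin X$, step $t$ is already an error. Otherwise put $a_0=\pi^e_t(s)$ and $K_1=F_{a_0}(s+\rho Q)$.

**(a)** As long as $K_j\subseteq X$ and $\pi^e_{t+j}$ has a constant value $a_j$ on $K_j$, put $K_{j+1}=F_{a_j}(K_j)$. These sets are connected. The plant needs feedback within $m$ steps, so the process stops at some $j\le m$.

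The attacker can aim at any $y\in K_j$ by choosing $s'_t$ to be a preimage of $y$ and then waiting. Either the learner errs before time $t+j$, or it plays $a_0,\dots,a_{j-1}$ and arrives at $y$.

If $K_j\not\subseteq X$, aim at a point outside $X$. Otherwise the expert is not constant on the connected set $K_j$. So there are $y_1,y_2\in K_j$ with $|y_1-y_2|\le\rho$ and different expert actions. Under $\pi_{t+j}(\cdot\mid y_1)$, one of these two actions has probability at most $\frac12$, and probability zero if $\pi$ is deterministic. Aim at the corresponding point, and set $s'_{t+j}=y_1$.

**(b)** Let $\xi$ have the law of the noise, and define

$$q_j(z,a)=\Pr[z+\xi\in X\text{ and }\pi^e_{t+j}(z+\xi)=a].$$

This is continuous in $z$, because translation is continuous in $L^1$. Suppose every $z\in K_j$ has an action with $q_j(z,a)>\frac12$. That action is unique and locally constant, so it has a constant value $a_j$ on $K_j$. Moreover $K_j\subseteq X+\rho Q$. In this case put $K_{j+1}=F_{a_j}(K_j)$.

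The process stops at some $j\le m$, with a point $z_j\in K_j$ such that $q_j(z_j,a)\le\frac12$ for all $a$. Choose $s'_t$ and $z_i\in K_i$ forming a noiseless path to $z_j$. (The choice can be made measurably in $s$, since the argument uses only non-strict inequalities between continuous functions.) While the learner follows $a_0,a_1,\dots$, the attacker cancels the noise by setting $s'_{t+i}=z_i$.

Let $I$ be the first index $i<j$ at which the learner does not play $a_i$, or $I=j$ if there is none. If $I=0$, step $t$ is an error. Otherwise the action $a$ played at time $t+I$ satisfies $q_I(z_I,a)\le\frac12$. The learner has seen none of the noise in this window, so $(I,a)$ is independent of it. Step $t+I$ is therefore an error with probability at least $\frac12$. □

## C Proof of Theorem 4.3

Let $U$ be the real invariant subspace belonging to the $k$ unstable eigenvalues. All volumes are $k$-dimensional and taken in translates of $U$, so $A$ multiplies them by $\mathrm e^h$. Constants $C$ depend only on $A$. We use three facts about a bounded convex set $K$ of positive volume.

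* **(F1)** $\mathrm{vol}(K-K)\le\binom{2k}{k}\mathrm{vol}\,K\le4^k\,\mathrm{vol}\,K$ [22].
* **(F2)** Any $n$ hyperplanes cut $K$ into at most $\sum_{i\le k}\binom ni\le(n+1)^k$ convex pieces of positive volume.
* **(F3)** If an affine function has range of length $W>0$ on $K$, its density under the uniform measure on $K$ is at most $k/W$. This holds because the closure of $K$ contains the two cones joining any level section to points where the function is extremal.

Call $K$ *reachable at time $t$ with $N$ errors* if it is a convex set of positive volume in a translate of $U$, and each of its points equals $s_t$ on some attacked expert trajectory with at least $N$ earlier errors. By safety, $K\subseteq X$. Hence $\mathrm{vol}\,K\le V:=(\sqrt dR)^k$, and the *deficit* $\Delta(K)=\log(V/\mathrm{vol}\,K)$ is nonnegative.

Let $\Gamma$ be the denominator of the first fraction in the theorem.

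**Resetting.** From any state $s$ reached by the attacked expert, the attacker can move to any point of $s+(\rho Q\cap U)$. This set contains a Euclidean $k$-ball of radius $\rho$. By (F2), the expert is constant on a convex piece holding at least a fraction $(M+1)^{-k}$ of it. So one step yields a reachable set, with no fewer errors, whose deficit is at most

$$\Delta_0=kL+k\log(M+1)+C.$$

**Lemma C.1.** *Let $C_A$ be large enough. Suppose $K$ is reachable at time $t$ with $N$ errors, and $\Delta(K)\le\Delta_0$. Then, for some $j\geq0$, a set $K'$ is reachable at time $t+j+1$ with $N+1$ errors, and*

$$\Delta(K')\le\Delta(K)+\Gamma-h(j+2).$$

*Proof.* **Step 1: the majority sequence.** Run the expert without attack from each $z\in K$. Let $n\ge0$ be the largest length for which one action sequence $\omega_0,\dots,\omega_{n-1}$ is followed by more than half of $K$ by volume. The image of that part lies in $X$, so $\mathrm e^{hn}\,\mathrm{vol}\,K\le2V$. Thus $n$ is finite, and $n+1\le C(L+\log M)$.

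For $j\le n$, let $\Phi_j(z)=A^jz+c_j$ be the state reached by playing $\omega_0,\dots,\omega_{j-1}$. It maps more than half of $K$ into $X$. By (F3), each coordinate of $\Phi_j$ has range at most $2kR$ on $K$. Therefore

$$|A^jv|\le2kR\qquad\text{for all }v\in K-K\text{ and }j\le n.\tag{7}$$

**Step 2: nearby points that behave differently.** Give $z\in K$ the colour $(j,a)$, where $j$ is the first index below $n$ at which its actions depart from $\omega$, or $j=n$ if there is none, and $a=\pi^e_{t+j}(\Phi_jz)$. The colours with $j<n$ together cover less than half of $K$. By maximality of $n$, each colour with $j=n$ covers at most half. Two independent uniform points thus have different colours with probability at least $\frac12$.

Let $E_v$ be the set of $z$ such that $z$ and $z+v$ lie in $K$ and have different colours. We have shown that

$$\int_{K-K}\mathrm{vol}\,E_v\,dv\ge\tfrac12(\mathrm{vol}\,K)^2.$$

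By (F1), some $v\in K-K$ has $\mathrm{vol}\,E_v\ge\mathrm{vol}\,K/(2\cdot4^k)$.

Put $r=\lceil2kR/\rho\rceil$ and $w=v/r$. By (7), $|A^jw|\le\rho$ for all $j\le n$. If $z\in E_v$, then by convexity one of the points $z+iw$ with $0\le i<r$ lies in $E_w$. Hence $\mathrm{vol}\,E_w\ge\mathrm{vol}\,E_v/r$.

**Step 3: restoring convexity.** The colours of $z$ and $z+w$ are determined by the signs of $2(n+1)M$ affine functions of $z$. By (F2), there is a convex set $E\subseteq E_w$ on which both colours are constant, with

$$\log\frac{\mathrm{vol}\,K}{\mathrm{vol}\,E}\le\log(2\cdot4^kr)+k\log\big(2(n+1)M+1\big)\le\Gamma-h.$$

The last inequality holds for large enough $C_A$.

Let $j$ be the smaller of the indices in the two colours. For $z\in E$, both $z$ and $z+w$ follow $\omega$ for $j$ steps. The expert's actions at $\Phi_j(z)$ and $\Phi_j(z+w)$ differ, and the second is the same action $a$ for all $z\in E$.

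The attacker waits $j$ steps and then adds $A^jw$, which causes an error. The resulting states form the convex set $K'=F_a(\Phi_j(E+w))$, of volume $\mathrm e^{h(j+1)}\,\mathrm{vol}\,E$. □

**Counting errors.** Begin with a reset, and then proceed in rounds. Each round applies Lemma C.1, followed by a reset if the deficit now exceeds $\Delta_0$. Such a reset lowers the deficit. A round of length $T'\in\{j+1,j+2\}$ therefore adds one error and increases the deficit by at most $\Gamma-hT'$.

Suppose the first reset and $N$ rounds take $T$ steps in total. Then

$$0\le\Delta_0+N\Gamma-h(T-1).$$

For large enough $C_A$ we have $\Delta_0+h\le k\Gamma$, so $T\le(N+k)\Gamma/h$. Take $N=\lfloor hH/\Gamma\rfloor-k$; if this is not positive, the theorem is trivial. Then $T\le H$, and any point of the final set is reached by an attack with at least $hH/\Gamma-k-1$ errors. □

## D Proof of Theorem 5.1

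**Construction.** Fix $q\geq3$. We choose an integer $\Lambda\equiv1\pmod q$ and permutations $\tau_0,\dots,\tau_{\Lambda-1}$ of $\mathbb Z_q$, and put $\sigma_j(i)=\tau_j(i)+j$. Call $j$ a *break* if $\tau_{j-1}\ne\tau_j$. We require the following.

1. The permutations $\tau_0,\tau_1,\tau_{\Lambda-2},\tau_{\Lambda-1}$ are the identity.
2. At a break $j$, the permutation $\tau_j$ is obtained from $\tau_{j-1}$ by exchanging its values at two points, called the *pair* of the break.
3. There are $q!$ *neutral* digits $j\in[2,\Lambda-3]$, each with $\tau_{j-1}=\tau_j=\tau_{j+1}$, whose $\sigma_j$ list every permutation once.

These conditions can be met for large $\Lambda$. Place the neutral digits far apart and far from both ends, prescribe their permutations, and interpolate by transpositions. Not every permutation is a rotation, so the number $b$ of breaks is positive.

Let $X=[0,q]$, $\mathcal A=\mathbb Z_q$ and $F_a(s)=\Lambda s+a\bmod q$. On $[i+\frac j\Lambda,i+\frac{j+1}\Lambda)$ the expert plays $\tau_j(i)-i$, and outside $[0,q)$ it plays $0$. The closed loop maps this interval affinely onto $[\sigma_j(i),\sigma_j(i)+1)$. The switching points are the points $i+j/\Lambda$, where $j$ is a break and $i$ is in its pair.

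**The assumptions hold.** For $x\in(0,1)$,

$$Pg(i+x)=\frac1\Lambda\sum_jg\Big(\sigma_j^{-1}(i)+\frac{j+x}\Lambda\Big).$$

So $\varphi=1/q$ is invariant, and $P$ contracts the total variation inside the unit intervals by a factor $\Lambda$. This inner variation plus the $L^1$ norm is equivalent to $\|\cdot\|$. Hence the powers of $P$ are bounded, and $P^ng$ is within $C\Lambda^{-n}\|g\|$ of its averages over the unit intervals. On functions constant on those intervals, $P$ acts as a doubly stochastic matrix, whose entries are positive by condition 3. A further $n$ steps bring the averages exponentially close to $\varphi\int g$. This proves (A1).

For $n\ge1$, the state $n$ steps after a visit to $B$ is within $\Lambda^n\rho$ of an integer. Switching points are at least $1/\Lambda$ from the integers. So (A2) holds with $J=1$ and $B^{(n)}$ empty for small $\rho$. Finally, $p=4b\rho/q$ for small $\rho$.

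**Tracks.** Write $s_1=i_1+x_1$ with $x_1\in[0,1)$. The base-$\Lambda$ digits $j_1,j_2,\dots$ of $x_1$ are i.i.d. uniform, and the attacker knows all of them. Under every attack, the fractional part of $s_t$ is $x_t=0.j_tj_{t+1}\ldots$

Let $\Sigma_t=\sigma_{j_{t-1}}\circ\dots\circ\sigma_{j_1}$. *Track $i$* is the unattacked trajectory $\Sigma_t(i)+x_t$. At each time the state is on exactly one track.

Take $\rho=\Lambda^{-m}$ with $m\geq2$. Call $t$ an *opening* if $x_t$ is within $\rho$ of $j/\Lambda$ for a break $j$. This has probability $2b\rho=pq/2$. If the break has pair $\{i,i'\}$, the two tracks $\Sigma_t^{-1}\{i,i'\}$ are in $B$ at time $t$. By condition 2, fooling the expert on either of them moves the state onto the other.

**The pairs of tracks are random.** Almost surely, $t$ is an opening exactly when the digits $j_t,\dots,j_{t+m-1}$ are

$$j,0,\dots,0\qquad\text{or}\qquad j-1,\Lambda-1,\dots,\Lambda-1$$

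for a break $j$. These patterns contain no neutral digit. Their first digit is neither $0$ nor $\Lambda-1$, so openings are at least $m$ steps apart.

Call an opening $t\geq m$ *fresh* if one of $j_{t-m+1},\dots,j_{t-1}$ is neutral. By the ergodic theorem, fresh openings almost surely have frequency

$$\frac{pq}2\Big(1-\big(1-q!/\Lambda\big)^{m-1}\Big).\tag{8}$$

Condition on $i_1$, on the positions of the neutral digits, and on the values of all other digits. This fixes the openings, their breaks, and which of them are fresh. The neutral digits contribute independent uniform permutations, and one of them occurs between each fresh opening and the preceding opening. So the permutations $\Sigma_t$ at fresh openings are i.i.d. uniform, and so are the pairs of tracks that they join.

**The attack.** Fix $2\le N<q$. Starting from the current track, grow a tree by scanning the future fresh openings in order. Whenever an opening joins a track in the tree to one outside it, attach the new track. Stop when the tree has $N$ tracks.

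When the tree has $n$ tracks, each fresh opening extends it with probability $n(q-n)/\binom q2$, and the parent of the new track is uniform. The expected number of fresh openings scanned is therefore

$$\sum_{n=1}^{N-1}\frac{\binom q2}{n(q-n)}\le\frac q2\cdot\frac q{q-N}\,(1+\log N).$$

The tree is a uniform random recursive tree on $N$ vertices. Its height divided by $\log N$ tends to $\mathrm e$ in probability as $N\to\infty$ [19]. Its expected height is thus at least $(\mathrm e-o(1))\log N$.

Opening times increase along every path from the root. The attacker follows the path to a deepest vertex, causing one error per edge. It stays on that track until the last scanned opening has passed, and then starts a new tree.

By symmetry, the pairs (height, number of openings scanned) for successive trees are i.i.d. Choose $N$ large and then $q$ much larger. By the strong law of large numbers, the attack causes at least $(\mathrm e-\delta/2)\cdot2/q$ errors per fresh opening in the long run. Multiplying by (8) and applying Fatou's lemma gives $\liminf_H\epsilon_e\ge(\mathrm e-\delta)p$ for all large $m$. □

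## E Proof of Theorem 5.2

From a state in $X$, the attacked expert moves to a state of norm at most $\frac12$ under physical attack, and at most $\frac12+4\rho$ under sensory attack. So it is safe, and clipping is never active. We argue one coordinate at a time. While the actions are integers, a physically attacked trajectory satisfies

$$s'_{t+1}\equiv4s'_t+u_{t+1}\pmod1,\qquad|u_{t+1}|\le\rho.\tag{9}$$

Call step $t$ *critical* for a coordinate if that coordinate of $s'_t$ is within $\rho$ of an odd multiple of $\frac18$. The expert can be fooled in a coordinate only at a critical step.

**(a)** Suppose $t$ is critical. By (9), for $j\ge1$ the value $s'_{t+j}$ is within $\frac43\rho4^j$ of $\frac12\mathbb Z$. If $t+j$ is also critical, then

$$\tfrac18\le\tfrac43\rho4^j+\rho\le2\rho4^j,$$

so $j\ge\ell$. Each coordinate thus has at most $\lceil H/\ell\rceil$ critical steps.

**(b)** At times $t\equiv1\pmod\ell$, let $\hat\pi_t(s')=\pi^e(s')+\nu$. Here $\nu_i=\frac13$ if $4^{\ell+1}s'_i$ is at distance less than $\frac16$ from $\mathbb Z$, and $\nu_i=0$ otherwise. At all other times let $\hat\pi_t=\pi^e$. After the first step, the states stay in $[-\frac12,\frac56]^d\subseteq X$.

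Let $y$ be a coordinate of $s_{t+1}$, where $t\equiv1\pmod\ell$. Since $4^\ell/3\equiv\frac13\pmod1$, the number $4^\ell y$ is at distance at least $\frac16$ from $\mathbb Z$.

Suppose step $t+1+j$ were critical for some $0\le j\le\ell-2$. By (9), $4^jy$ would be within $\frac43\rho4^j+\rho\le\frac73\rho4^j$ of $\frac18\mathbb Z$. Multiplying by $4^{\ell-j}$ would put $4^\ell y$ within $\frac73\rho4^\ell\le\frac7{48}<\frac16$ of $\mathbb Z$, a contradiction. So $\hat\pi$ errs only at times $t\equiv1\pmod\ell$.

For $d=1$, let the learner toss a fair coin between the two neighbouring expert actions at critical steps, and follow the expert otherwise. Its next state has norm at most $\frac12+4\rho$. Its actions are integers, so the argument in (a) shows that critical steps are at least $\ell$ apart. Each is an error with probability $\frac12$, and no other step is an error.

**(c)** Expert actions are integer vectors. So $\hat\pi_t(s')=\pi^e(s)$ means that no nonzero $\nu$ was added, and hence $\hat\pi_t(s')=\pi^e(s')$.

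**(d)** Under every sensory attack on the expert, $s_t\equiv4^{t-1}s_1$ is uniform modulo $1$. There are four switching points modulo $1$, so each coordinate is vulnerable with probability $8\rho$, independently of the others. An error can be forced exactly when some coordinate is vulnerable.

The stated physical attack exchanges the intervals $[c-\rho,c)$ and $[c,c+\rho)$ at each switching point $c$. It therefore also preserves the uniform distribution modulo $1$, and has the same loss. □
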